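\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,tabularx,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\fro}[1]{\lVert #1\rVert_F^2}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{On Why Fewer Samples Can Improve the Reconstruction of Noisy Graph Signals: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a noisy graph signal is reconstructed from samples, observing more vertices can increase the error. Sripathmanathan, Dong and Bronstein proved this for least-squares reconstruction (LS) and for graph-Laplacian regularised reconstruction (GLR). Their GLR theorem gives a spectral condition under which every sample set of a certain size beats full observation at low signal-to-noise ratio (SNR). Its proof uses several matrix Kantorovich inequalities and treats two noise models separately. This paper gives a short proof that uses none of those results. Away from the constant signal, the GLR operator is diagonally similar to a positive semidefinite contraction of low rank, and a single covering argument then bounds both its bias and its variance. We recover the same SNR threshold and the same range of regularisation parameters, and the bandlimited-noise theorem follows under a weaker hypothesis. We also give a short proof of the LS theorem.
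\end{abstract}

\begin{IEEEkeywords}
Graph signal processing, sampling, reconstruction, graph-Laplacian regularisation, Kantorovich inequality.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{easurements} taken on a network, such as the readings of a sensor array, are usually corrupted by noise and available at only some of the vertices. Graph signal processing fills in the missing values by assuming that the signal is smooth on the graph \cite{ortega,tanaka}. A practitioner must therefore decide how many vertices to observe, and it is natural to expect that more is better.

Whether this is so depends on the reconstruction method. Extra samples never hurt the Bayesian optimal estimator \cite{chamon}, but the mean squared error (MSE) of least squares (LS) was seen to be non-monotonic in the experiments of \cite{anis}. Sripathmanathan, Dong and Bronstein explained this for LS in \cite{sdbconf}, and extended the analysis to graph-Laplacian regularisation (GLR) in \cite{sdb}. The central and hardest result of the latter paper is \cite[Theorem 3]{sdb}. Under a condition on the Laplacian spectrum, and for small regularisation and low SNR, it says that \emph{every} sample set of a certain size has lower MSE than full observation. The only proof we know of is the original one, whose ingredients are listed in Table~\ref{tbl:compare}.

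\begin{table}[t]
\caption{Ingredients of the two proofs of the GLR theorem.}
\label{tbl:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{|p{1.6cm}|X|p{1.9cm}|}
\hline
\textbf{Step} & \textbf{Proof in \cite{sdb}} & \textbf{This paper}\\ \hline
Variance, full-band & App.~O: submatrix formulas, elimination of $\mu$, \cite[Thm 3]{liu} and \cite[Thm 5]{kr82} & Lemma \ref{lem:block}, then Lemma \ref{lem:cover} twice\\ \hline
Variance, bandlimited & App.~U: further formulas, auxiliary matrices, \cite[Thm 5]{kr82} and an extension of \cite[Thm 2]{bp} & The same calculation\\ \hline
Bias & App.~P: all of App.~U, and \cite[Eq.~(1.7)]{nordstrom} & One further line\\ \hline
Comparison of MSEs & Apps.~M, N and V: case analysis on the change in bias & One inequality\\ \hline
\end{tabularx}
\end{table}

In this paper, we prove that theorem from basic facts about rank and singular values. The original proof works in a basis adapted to the sample set. We work in the eigenbasis of the Laplacian, where bandlimiting just deletes columns. The regularisation parameter is absorbed into one matrix $\bm Q$, and all we need to know about $\bm Q$ is its rank and that $0\preceq\bm Q\preceq\bm I$.

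Our contributions are the following:
\begin{enumerate}
\item A self-contained proof of \cite[Theorem 3]{sdb}, including the explicit constants found in its proof. One strict inequality in the printed statement is false for graphs with 3, 5 or 7 vertices. We prove it for all other sizes and give counterexamples for these three.
\item By the same argument, the bandlimited-noise version \cite[Theorem 4]{sdb} under a weaker hypothesis.
\item A short proof of the LS result \cite[Theorem 2]{sdb}.
\end{enumerate}

The statements, the bounding function $B$ and the plan of comparing it with full observation through Jensen's inequality are all due to \cite{sdb}. The full-observation formulas go back to \cite{chen}. For a projection and the full band, our Lemma~\ref{lem:cover} is a trace inequality of Khatri and Rao \cite{kr81,kr82}, who built on Bloomfield and Watson \cite{bw} and Knott \cite{knott}. Its rank-one case is Kantorovich's inequality. Our proof of the lemma combines two known devices. The first is to decompose monotone sequences into steps, as in Bourin \cite[Lemma 1.3]{bourin}. The second is to bound an off-diagonal block by half the spread of the spectrum, of which \cite[Theorem 2.7]{massey} is a much stronger form. The reduction to rank one in Lemma~\ref{lem:bound} has a close relative in \cite[Lemmas 2.3 and 2.4]{bourin}. We have not seen this proof of Lemma~\ref{lem:cover} elsewhere, but the literature on such inequalities is large \cite{drury} and we claim no priority for it. None of the results just cited is assumed below.

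\section{Background and Problem Formulation}
This section fixes the models, which are those of \cite{sdb}.

\subsection{Graphs and graph signals}
Let $\bm L$ be the combinatorial Laplacian of a connected, undirected graph with positive edge weights and $N\ge2$ vertices. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and they need not be distinct. Let $\bm U$ be an orthogonal matrix of corresponding eigenvectors, with first column $\bm u_1=\bm 1/\sqrt N$, and let $\bm U_j$ consist of its first $j$ columns.

We observe entries of $\bm x+\sigma\bm\epsilon$, where $\sigma>0$ and the vectors $\bm x$ and $\bm\epsilon$ are independent and centred, with
\begin{equation}
\mathrm{Cov}(\bm x)=\bm U_k\bm U_k^T,\qquad \mathrm{Cov}(\bm\epsilon)=\bm U_n\bm U_n^T .
\end{equation}
Here $k$ is the bandwidth of the signal and $n$ is that of the noise. \emph{Full-band noise} is the case $n=N$, and \emph{$k$-bandlimited noise} is the case $n=k$. The ratio of expected signal energy to expected noise energy is $\SNR=k/(n\sigma^2)$.

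\subsection{Notation for sampling}
The vertex set is $\set N=\{1,\dots,N\}$. A sample set $\set S\subseteq\set N$ has indicator vector $\bm 1_{\set S}$, and $\bm\Pi_{\set S}=\mathrm{diag}(\bm 1_{\set S})$. The submatrix of $\bm X$ with rows $\set I$ and columns $\set J$ is $[\bm X]_{\set I,\set J}$. We write $\bm X^\dagger$ for the pseudoinverse and $\preceq$ for the positive semidefinite order on symmetric matrices.

\subsection{Reconstruction methods}
Both methods return $\hat{\bm x}=\bm T(\bm x+\sigma\bm\epsilon)$, for an $N\times N$ matrix $\bm T$ that reads only the entries in $\set S$:
\begin{align}
\text{LS:}\quad \bm T&=\bm U_k\bm G^\dagger[\bm I]_{\set S,\set N}, &\bm G&=[\bm U]_{\set S,\{1,\dots,k\}},\label{eq:LS}\\
\text{GLR:}\quad \bm T&=\bm A^{-1}\bm\Pi_{\set S}, &\bm A&=\bm\Pi_{\set S}+\mu\bm L.\label{eq:GLR}
\end{align}
For GLR we take $\mu>0$ and $\set S\neq\emptyset$. Then $\bm A$ is positive definite, because $\ker\bm L$ is spanned by $\bm 1$. For LS, the empty sample set gives $\hat{\bm x}=\bm 0$.

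\subsection{Problem setting}
Let $\MSE_{\set S}=\mathbb E\lVert\hat{\bm x}-\bm x\rVert_2^2$. We call $\set S'$ \emph{better than} $\set S$ if $\MSE_{\set S'}<\MSE_{\set S}$, and we ask when a set is better than a larger one.

\section{Main Theoretical Results}
\subsection{Overview and proof approaches}
We first split the MSE into bias and variance, and deal with LS. The GLR argument is independent of the LS one and has three steps:
\begin{itemize}
\item write $\bm T$ in the eigenbasis of $\bm L$ (Lemma~\ref{lem:block});
\item bound the blocks that appear (Lemmas~\ref{lem:cover} and~\ref{lem:bound});
\item compare with full observation (Theorem~\ref{thm:GLR}).
\end{itemize}

\subsection{General results}
The two terms of $\hat{\bm x}-\bm x=(\bm T-\bm I)\bm x+\sigma\bm T\bm\epsilon$ are uncorrelated. Hence
\begin{equation}\label{eq:bv}
\MSE_{\set S}=\underbrace{\fro{(\bm I-\bm T)\bm U_k}}_{\xi_1(\set S)}+\frac{k}{n\cdot\SNR}\,\underbrace{\fro{\bm T\bm U_n}}_{\xi_2(\set S)} .
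\end{equation}
As in \cite{sdb}, $\xi_1$ is the \emph{bias} and $\xi_2$ the \emph{noise-sensitivity}. Subtracting two instances of \eqref{eq:bv} and solving for the SNR gives the general criterion \cite[Theorem 1]{sdb}.

\subsection{LS with full-band noise}
For $v\in\set S$, put $\tau(\set S,v)=\frac kN\big(\xi_2(\set S)-\xi_2(\set S\setminus\{v\})\big)$.

\begin{theorem}[{\cite[Theorem 2]{sdb}}]\label{thm:LS}
Use LS with $n=N$. Let $\set S_1\subset\set S_2\subset\cdots$ satisfy $|\set S_m|=m$, and suppose that $\set S_k$ determines every $k$-bandlimited signal.
\begin{enumerate}
\item[(a)] If $m\le k$ and $v\in\set S_m$, then $\tau(\set S_m,v)\ge k/N$. Moreover, $\set S_m\setminus\{v\}$ is better than $\set S_m$ exactly when $\SNR<\tau(\set S_m,v)$.
\item[(b)] If $m>k$ and $v\in\set S_m\setminus\set S_k$, then $\tau(\set S_m,v)\le0$, and $\set S_m\setminus\{v\}$ is not better than $\set S_m$ at any SNR.
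\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
The pseudoinverse is the one-sided inverse of least norm, as in the Gauss--Markov theorem. We delete a column from it in (a) and append a zero column in (b). Appendix~\ref{app:LS} has the details.
\end{proof}

For $\SNR<k/N$ the error curve is therefore $\Lambda$-shaped, with its peak at $m=k$.

\subsection{GLR with full-band or $k$-bandlimited noise}
\subsubsection{Characterisation}
We begin with the form of the GLR operator. Let $\bm D=\mathrm{diag}(\sqrt{\lambda_2},\dots,\sqrt{\lambda_N})$. Vectors and matrices of this size are indexed by $2,\dots,N$.

\begin{lemma}\label{lem:block}
Let $|\set S|=m$ and $\mu>0$. Then
\begin{equation}\label{eq:block}
\bm U^T\bm T\bm U=
\begin{pmatrix}
1&\bm h^T\bm D^{-1}(\bm I-\bm Q)\bm D\\
\bm 0&\bm D^{-1}\bm Q\bm D
\end{pmatrix},
\end{equation}
where $0\preceq\bm Q\preceq\bm I$, $\rank\bm Q=m-1$ and $\lVert\bm h\rVert_2^2=\frac Nm-1$.
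\end{lemma}
\begin{proof}[Proof Sketch]
The lower block comes from $\mu\bm L\preceq\bm A$. The first column and row come from $\bm T\bm 1=\bm 1$ and $\bm 1_{\set S}^T\bm T=\bm 1_{\set S}^T$. Appendix~\ref{app:block} has the details.
\end{proof}

\subsubsection{Existence}
Let $\omega(x)=\frac14(x+2+x^{-1})$. For $1\le n\le N$ and $\ell\ge2$, define
\begin{align}
\rho_{n,\ell}&=\begin{cases}\omega(\lambda_{n+2-\ell}/\lambda_\ell)&\text{if }\ell<n+2-\ell,\\ 1&\text{otherwise,}\end{cases}\\
B_n(m)&=r_n\frac Nm+\sum_{\ell=2}^m\rho_{n,\ell},\qquad r_n=\rho_{n,2}.\label{eq:B}
\end{align}
Since $\omega$ increases on $[1,\infty)$ and $\omega(1)=1$, we have $1\le\rho_{n,\ell}\le r_n\le r_N$. The quantities $r_N$, $B_N$ and $B_k$ are the $r$, $B$ and $B_k$ of \cite[Lemmas 1 and 3]{sdb}.

Let $\Phi_n(\bm Q)$ be the squared Frobenius norm of columns $2,\dots,n$ of $\bm D^{-1}\bm Q\bm D$, that is,
\begin{equation}\label{eq:Phi}
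\Phi_n(\bm Q)=\sum_{i=2}^N\sum_{j=2}^n\frac{\lambda_j}{\lambda_i}\,Q_{ij}^2 .
\end{equation}
The next lemma is the key estimate.

\begin{lemma}\label{lem:cover}
If $0\preceq\bm Q\preceq\bm I$ and $\rank\bm Q\le m-1$, then $\Phi_n(\bm Q)\le\sum_{\ell=2}^m\rho_{n,\ell}$.
\end{lemma}
\begin{proof}[Proof Sketch]
After pairing the terms $(i,j)$ and $(j,i)$, each side is controlled by a weighted sum of areas of squares. We compare the two sums at each point of the plane, where the claim is just a bound on the rank of a block of $\bm Q$. Appendix~\ref{app:cover} has the details.
\end{proof}

\begin{lemma}\label{lem:bound}
Let $|\set S|=m$ and $\mu>0$. For every $1\le n\le N$,
\begin{equation}\label{eq:bound}
\fro{\bm T\bm U_n}\le 1+r_n\Big(\frac Nm-1\Big)+\sum_{\ell=2}^m\rho_{n,\ell}\le B_n(m).
\end{equation}
Consequently $\xi_2(\set S)\le B_n(m)$ and $\xi_1(\set S)\le k+B_k(m)$.
\end{lemma}
\begin{proof}[Proof Sketch]
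Apply Lemma~\ref{lem:cover} to the lower block of \eqref{eq:block}, and again, in rank one, to the first row. Appendix~\ref{app:bound} has the details.
\end{proof}

Under full observation $\bm T=(\bm I+\mu\bm L)^{-1}$, so
\begin{equation}\label{eq:full}
\xi_1(\set N)=\sum_{i=1}^k\Big(\frac{\mu\lambda_i}{1+\mu\lambda_i}\Big)^2,\quad
\xi_2(\set N)=\sum_{i=1}^n\frac1{(1+\mu\lambda_i)^2}.
\end{equation}
We can now state the main theorem. Write $\bar\lambda_n=\frac1n\sum_{i=1}^n\lambda_i$.

\begin{theorem}\label{thm:GLR}
Use GLR. Let $1\le m\le N$ satisfy $B_n(m)<n$, and put
\begin{align}
\mu_{ub}&=\bar\lambda_n^{-1}\Big(\sqrt{n/B_n(m)}-1\Big),\label{eq:mu}\\
\tau_{GLR}(\mu)&=\frac kn\cdot\frac{\xi_2(\set N)-B_n(m)}{k+B_k(m)-\xi_1(\set N)}.\label{eq:tau}
\end{align}
\begin{enumerate}
\item[(a)] We have $\mu_{ub}>0$, and $\tau_{GLR}(\mu)>0$ for all $\mu\in(0,\mu_{ub})$. For such $\mu$ and any $\SNR<\tau_{GLR}(\mu)$, every sample set of size $m$ is better than $\set N$.
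\item[(b)] If in addition $m=m_{opt}$ minimises $B_n$ on $\{1,\dots,N\}$, then $\lfloor\sqrt N\rfloor\le m\le\lceil\sqrt{r_nN}\rceil$ and $m\le\frac{N+1}2$. Unless $N\in\{3,5,7\}$, also $m<\lceil\frac{N+1}2\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
For (a), insert Lemma~\ref{lem:bound} into \eqref{eq:bv}. For (b), compare $B_n(m)$ with $B_n(m\pm1)$. Appendix~\ref{app:GLR} has the details.
\end{proof}

\begin{remark}
With $n=N$ and $m=m_{opt}$ this is \cite[Theorem 3]{sdb}, and \eqref{eq:mu} and \eqref{eq:tau} are the constants of \cite[Appendix N]{sdb}. That theorem is printed with $m_{opt}<\lceil\frac{N+1}2\rceil$ for all $N$, although its proof establishes only the non-strict inequality. Section~\ref{sec:exceptions} shows that our three exceptions are necessary.
\end{remark}

\begin{remark}
With $n=k$ we obtain \cite[Theorem 4]{sdb}, with the same SNR threshold. Its hypothesis $B_k(m)<k-1$ is relaxed to $B_k(m)<k$, and \eqref{eq:mu} exceeds its bound $\lambda_k^{-1}\big(\sqrt{k/(1+B_k(m))}-1\big)$ on $\mu$.
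\end{remark}

\begin{remark}
For $m=\lceil\sqrt N\rceil$, both $B_N(m)$ and $B_k(m)$ are at most $r_N(\frac Nm+m-1)\le2r_N\sqrt N$. So if $2r_N\sqrt N<N$, part (a) applies to every set of $\lceil\sqrt N\rceil$ vertices under full-band noise. Substituting this bound, $\xi_1(\set N)\ge0$ and \eqref{eq:jensen} into \eqref{eq:mu} and \eqref{eq:tau} gives \cite[Proposition 3]{sdb}.
\end{remark}

\section{Examples}
We illustrate the results with exact calculations under full-band noise.

\subsection{Tightness of the bound}
On the unweighted complete graph, $\lambda_2=\dots=\lambda_N=N$, so $B_N(m)=\frac Nm+m-1$. Here $\bm T\bm 1_{\set S}=\bm 1$, and $\bm T$ divides every zero-sum vector supported on $\set S$ by $1+\mu N$. Therefore
\begin{equation}
\xi_2(\set S)=\frac Nm+\frac{m-1}{(1+\mu N)^2},
\end{equation}
and \eqref{eq:bound} becomes an equality as $\mu\to0$.

\subsection{The three exceptional sizes}\label{sec:exceptions}
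A standard construction realises any spectrum $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. For $j=2,\dots,N$, superimpose a clique on the first $N+2-j$ vertices with edge weights $(\lambda_j-\lambda_{j-1})/(N+2-j)$. Its Laplacian is $\lambda_j-\lambda_{j-1}$ times an orthogonal projection of rank $N+1-j$. These projections are nested, so the sum has the required eigenvalues.

Choose $\lambda_3=\dots=\lambda_{N-1}$, and choose $\lambda_N/\lambda_2$ to give a prescribed value $r=r_N$. Then $B_N(1)=rN$, and $B_N(m)=r(\frac Nm+1)+m-2$ for $m\ge2$. For
\[
(N,r)=(3,\,1.1),\quad(5,\,1.3),\quad(7,\,1.75)
\]
the unique minimiser is $m=2,3,4$ respectively, and the minimum is $\frac{11}4$, $\frac{67}{15}$, $\frac{109}{16}$. In each case $B_N(m_{opt})<N$ and $m_{opt}=\lceil\frac{N+1}2\rceil$. Both facts survive a small perturbation that makes the eigenvalues distinct.

\section{Discussion}
We have derived the GLR sample-size theorems of \cite{sdb} from one block decomposition and one covering inequality. The proof also explains the shape of the bound \eqref{eq:B}. The term in $N/m$ comes from the first row of \eqref{eq:block}, and is the cost of estimating the mean of the signal from $m$ samples. The sum comes from the rank of $\bm Q$, and is the cost of fitting noise in $m-1$ further directions. Balancing the two gives a sample size of order $\sqrt N$ when $r_n$ is bounded.

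We have not revisited the random-graph asymptotics or the experiments of \cite{sdb}, which concern the same thresholds. Our bounds still discard all information about $\mu$ and $\set S$ that $\bm Q$ carries beyond its rank. Retaining some of it is a natural route to sharper thresholds.

\appendices

\section{Proof of Lemma \ref{lem:block}}\label{app:block}
Since $\bm A\bm 1=\bm 1_{\set S}$ and $\bm A$ is symmetric, \eqref{eq:GLR} gives $\bm T\bm 1=\bm 1$ and $\bm 1_{\set S}^T\bm T=\bm 1_{\set S}^T$. The first identity gives the first column of \eqref{eq:block}.

Write $\bm U=(\bm u_1,\bm V)$, so that $\bm L=\bm V\bm D^2\bm V^T$, and put
\[
\bm X=\sqrt\mu\,\bm A^{-1/2}\bm V\bm D,\qquad \bm Q=\bm I-\bm X^T\bm X .
\]
From $\bm T=\bm I-\mu\bm A^{-1}\bm L$, the lower block is
\[
\bm V^T\bm T\bm V=\bm I-\mu\bm V^T\bm A^{-1}\bm V\bm D^2=\bm D^{-1}\bm Q\bm D .
\]
We have $\bm X\bm X^T=\bm A^{-1/2}(\mu\bm L)\bm A^{-1/2}\preceq\bm I$, so $0\preceq\bm Q\preceq\bm I$. As $\bm T$ has rank $m$ and its first column in this basis is $(1,0,\dots,0)^T$, the matrix $\bm Q$ has rank $m-1$.

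The vector $\frac{\sqrt N}m\bm U^T\bm 1_{\set S}$ has first entry $1$ and squared norm $N/m$. Write it as $(1,\bm h^T)^T$, so that $\lVert\bm h\rVert_2^2=\frac Nm-1$. By the second identity, $(1,\bm h^T)\,\bm U^T\bm T\bm U=(1,\bm h^T)$. The upper right block is therefore $\bm h^T-\bm h^T\bm D^{-1}\bm Q\bm D$. \qed

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
For $2\le i<j\le n$, let $\chi_{ij}$ be the indicator function of the open square $(\lambda_i,\lambda_j)^2$, and put
\begin{equation}\label{eq:area}
c_{ij}=\iint\chi_{ij}(s,t)\,\frac{ds\,dt}{t^2}
=\frac{\lambda_j}{\lambda_i}+\frac{\lambda_i}{\lambda_j}-2 .
\end{equation}
Thus $c_{ij}=4\big(\omega(\lambda_j/\lambda_i)-1\big)$. In \eqref{eq:Phi}, use $\lambda_j/\lambda_i\le1$ for the terms with $i>n$, and pair $(i,j)$ with $(j,i)$ in the others. As $\fro{\bm Q}\le m-1$, this gives
\begin{equation}\label{eq:pair}
\Phi_n(\bm Q)\le m-1+\sum_{2\le i<j\le n}c_{ij}Q_{ij}^2 .
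\end{equation}
We claim that at every point $(s,t)$,
\begin{equation}\label{eq:point}
\sum_{2\le i<j\le n}4Q_{ij}^2\,\chi_{ij}(s,t)\le
\sum_{\substack{2\le\ell\le m\\ \ell<n+2-\ell}}\chi_{\ell,\,n+2-\ell}(s,t).
\end{equation}
Integrating \eqref{eq:point} as in \eqref{eq:area} bounds the sum in \eqref{eq:pair} by $\sum_{\ell=2}^m(\rho_{n,\ell}-1)$, which proves the lemma.

To prove the claim, consider the subsets of $\{2,\dots,n\}$
\[
\set I=\{i:\lambda_i<\min(s,t)\},\quad \set J=\{j:\lambda_j>\max(s,t)\}.
\]
They are disjoint, and consist of the first $p$ and the last $q$ indices for some $p,q\ge0$. We have $\chi_{ij}(s,t)=1$ exactly when $i\in\set I$ and $j\in\set J$. So the right side of \eqref{eq:point} is $\min(p,q,m-1)$, and the left side is $\fro{[2\bm Q]_{\set I,\set J}}$.

This $p\times q$ block has rank at most $\min(p,q,m-1)$. It misses the diagonal, so it is also a block of $2\bm Q-\bm I$, whose operator norm is at most $1$. Its singular values are therefore at most $1$, and its squared Frobenius norm is at most its rank. \qed

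\section{Proof of Lemma \ref{lem:bound}}\label{app:bound}
Put $\bm a=\bm D^{-1}\bm h$ and $\bm w=(\bm I-\bm Q)\bm a$. The upper right block of \eqref{eq:block} is $\bm w^T\bm D$, so
\begin{equation}\label{eq:split}
\fro{\bm T\bm U_n}=1+\sum_{j=2}^n(\bm w^T\bm D)_j^2+\Phi_n(\bm Q).
\end{equation}
Lemma~\ref{lem:cover} bounds the last term by $\sum_{\ell=2}^m\rho_{n,\ell}$.

For the middle term we may assume $\bm w\ne\bm 0$. Since $(\bm I-\bm Q)^2\preceq\bm I-\bm Q$, we have $0<\lVert\bm w\rVert_2^2\le\bm a^T\bm w$. Hence $\bm P=\bm w\bm w^T/(\bm a^T\bm w)$ has rank one and satisfies $0\preceq\bm P\preceq\bm I$. Also $\bm w^T\bm D=\bm h^T\bm D^{-1}\bm P\bm D$. Apply Cauchy--Schwarz to each column, and then Lemma~\ref{lem:cover} with $m=2$, to get
\[
\sum_{j=2}^n(\bm w^T\bm D)_j^2\le\lVert\bm h\rVert_2^2\,\Phi_n(\bm P)\le\Big(\frac Nm-1\Big)r_n .
\]
With \eqref{eq:split} and $r_n\ge1$, this proves \eqref{eq:bound}.

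Finally, the diagonal entries of \eqref{eq:block} are $1$ and $Q_{jj}\ge0$. Using \eqref{eq:bound} with $k$ in place of $n$,
\[
\xi_1(\set S)=k-2\,\mathrm{tr}(\bm U_k^T\bm T\bm U_k)+\fro{\bm T\bm U_k}\le k+B_k(m).
\]
\qed

\section{Proof of Theorem \ref{thm:GLR}}\label{app:GLR}
\subsection{Proof of (a)}
As $1\le B_n(m)<n$, we have $n\ge2$, $\bar\lambda_n>0$ and $\mu_{ub}>0$. For $0<\mu<\mu_{ub}$, Jensen's inequality applied to \eqref{eq:full} gives
\begin{equation}\label{eq:jensen}
\xi_2(\set N)\ge n(1+\mu\bar\lambda_n)^{-2}>B_n(m).
\end{equation}
Also $\xi_1(\set N)<k$, so the numerator and denominator of \eqref{eq:tau} are positive. For $|\set S|=m$, Lemma~\ref{lem:bound} and \eqref{eq:bv} give
\begin{multline*}
\MSE_{\set N}-\MSE_{\set S}\ge\frac{k}{n\cdot\SNR}\big(\xi_2(\set N)-B_n(m)\big)\\
-\big(k+B_k(m)-\xi_1(\set N)\big),
\end{multline*}
which is positive when $\SNR<\tau_{GLR}(\mu)$. \qed

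\subsection{Proof of (b)}
Both $B_n(1)$ and $B_n(N)$ are at least $N$, so $1<m<N$. Minimality gives $B_n(m)\le B_n(m\pm1)$. Since $1\le\rho_{n,\ell}\le r_n$, these two inequalities imply
\begin{equation}\label{eq:min}
m(m-1)\le r_nN,\qquad m(m+1)\ge N .
\end{equation}
Hence $\sqrt N-1<m<\sqrt{r_nN}+1$, which is the first assertion. By \eqref{eq:B} and \eqref{eq:min},
\begin{equation}\label{eq:half}
N>B_n(m)\ge(m-1)+r_n+(m-2)\ge2m-2,
\end{equation}
so $m\le\frac{N+1}2$. Thus $m<\lceil\frac{N+1}2\rceil$ can fail only if $N=2m-1$. In that case \eqref{eq:half} gives $r_n<2$, and \eqref{eq:min} gives $m(m-1)<4m-2$. This forces $m\le4$, so $N\in\{3,5,7\}$. \qed

\section{Proof of Theorem \ref{thm:LS}}\label{app:LS}
Let $\bm G$ be the matrix in \eqref{eq:LS} for $\set S_m$, and let $\bm G'$ be $\bm G$ without its row $\bm g^T$ indexed by $v$. Both $\bm G^\dagger\bm G$ and $\bm G\bm G^\dagger$ are orthogonal projections. So $\xi_1(\set S_m)=k-\rank\bm G$ and $\xi_2(\set S_m)=\fro{\bm G^\dagger}$, and likewise for $\bm G'$.

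(a) The rows indexed by $\set S_k$ are independent, so removing $v$ raises $\xi_1$ by $1$, and $\bm G\bm G^\dagger=\bm I$. Split $\bm G^\dagger$ into its column $\bm c$ indexed by $v$ and the remainder $\bm Y$. Then $\bm g^T\bm c=1$ and $\lVert\bm g\rVert_2\le1$, so $\lVert\bm c\rVert_2\ge1$. Also $\bm G'\bm Y=\bm I$, so $\bm G'^\dagger=(\bm G'^\dagger\bm G')\bm Y$ is a projection of $\bm Y$. Therefore $\fro{\bm G^\dagger}\ge1+\fro{\bm G'^\dagger}$, which says that $\tau(\set S_m,v)\ge k/N$. By \eqref{eq:bv},
\[
\MSE_{\set S_m}-\MSE_{\set S_m\setminus\{v\}}=\tau(\set S_m,v)/\SNR-1 .
\]

(b) Both $\bm G$ and $\bm G'$ have rank $k$, so both biases vanish. Inserting a zero column for $v$ into $\bm G'^\dagger$ gives a matrix $\bm Y$ with $\bm Y\bm G=\bm I$. Then $\bm G^\dagger=\bm Y(\bm G\bm G^\dagger)$, so $\fro{\bm G^\dagger}\le\fro{\bm Y}=\fro{\bm G'^\dagger}$. Hence $\tau(\set S_m,v)\le0$, and by \eqref{eq:bv} removing $v$ does not lower the MSE. \qed

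\end{document}
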